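\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\med}{med}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}\def\N{\mathbb N}
\def\Pc{\mathcal P}\def\Mc{\mathcal M}\def\Ec{\mathcal E}\def\Hc{\mathcal H}
\def\Zc{\mathcal Z}\def\Uc{\mathcal U}\def\1{\mathbf 1}
\def\ha{\widehat\alpha}\def\eps{\varepsilon}
\def\FB{{\rm FB}}\def\SB{{\rm SB}}

\title{Moral Hazard under Ambiguity without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrolia and Possama\"i solved the first--best Holmstr\"om--Milgrom problem with volatility ambiguity when beliefs are two constant intervals. We solve it for any two analytic sets of martingale laws with uniformly bounded and non--degenerate volatility, in any dimension, with bounded path--dependent drift and cost satisfying a convexity condition. The sets need not be dominated, closed or stable under pasting. Contracts are universally measurable and, like these authors, we assume the continuum hypothesis. The value is given by controlled Hellinger integrals between mixtures of priors, and it is attained if infinite payments are allowed. In learning models where the parties always share a continuation law, it is approached by contracts linear in the output and its quadratic variation. In dimension one, for a convex marginal cost vanishing at zero, we also find the second--best value over the class of contracts to which Mastrolia and Possama\"i reduce that problem, with no Markov, smoothness or comparison assumption.
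\end{abstract}

\section{Introduction}

A contract between a Principal and an Agent shares risk and rewards effort. When effort is contractible and both parties use the same model, the sharing rule goes back to Borch \cite{Borch}. When effort is hidden, Holmstr\"om and Milgrom \cite{HM} showed that a linear contract is optimal for exponential utilities and a Brownian output. If the Agent also controls the volatility, the quadratic variation of the output enters the contract, see Cvitani\'c, Possama\"i and Touzi \cite{CPT} and the recent paper \cite{CHPT}.

Mastrolia and Possama\"i \cite{MP} and Sung \cite{Sung} consider a volatility which is unknown, each party evaluating a contract under the worst of its priors. In \cite{MP} the Principal and the Agent have different sets of priors $\Pc_P$ and $\Pc_A$. The first--best is solved there when these sets come from two constant intervals \cite[Theorem 3.2]{MP}. General sets and general dynamics are left open, as is the expectation that contracts linear in the output and its quadratic variation suffice \cite[Sections 3.1 and 5.1]{MP}. The second--best is solved for constant intervals and quadratic cost. For Markovian beliefs it is related to an Isaacs equation, assuming a dynamic programming principle, smoothness, existence of optimisers and comparison \cite[Corollary 4.1]{MP}. Hern\'andez Santib\'a\~nez and Mastrolia \cite{VUCA} treat the second--best with general utilities and remove several of these hypotheses. They keep Markovian data, a comparison principle, and priors which are stable under conditioning and pasting.

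Stability excludes simple beliefs, such as a finite list of path--dependent models or a forecast of the expected realised variance. Our aim is to do without it. We only ask that $\Pc_P$ and $\Pc_A$ be analytic, with uniform bounds on the volatility, and that the technology be bounded and convex (Assumption \ref{ass:main}). We work with universally measurable contracts, under the continuum hypothesis.

Our main result, Theorem \ref{thm:FB}, solves the first--best for exponential utilities. It gives the value, the existence of an optimal contract with possibly infinite payments, and the exact condition for the problem to degenerate. When a least favourable pair of mixtures of priors exists, the optimal contract is Borch's rule plus a multiple of their log--likelihood ratio. The first--best theorem of \cite{MP} is a special case. Theorem \ref{thm:learn} shows that linear contracts achieve the value up to any $\eps>0$ in learning models where a common continuation law always exists. Theorem \ref{thm:util} covers general concave utilities which are bounded above, with a separable cost.

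Theorem \ref{thm:SB} gives the second--best value in dimension one, for a convex marginal cost vanishing at zero. It concerns the contracts and responses to which \cite{MP} reduces the problem. In the framework of \cite{MP} that reduction uses the stability of $\Pc_A$ only. For other sets $\Pc_A$ it is a restriction.

The proofs combine a minimax argument with the convexity and closedness of the set of attainable losses. The minimax argument adapts Mokobodzki's use of medial limits and capacitability, reported in \cite{Tal}, and we claim no novelty for it. The mixing of Girsanov densities is an idea of Bene\v s \cite{Benes}. The work specific to contracts lies in finding variables in which effort and payment are jointly convex, also under the incentive constraint, and in a pathwise truncation which handles unbounded sensitivities.

Section \ref{sec:model} presents the model. Section \ref{sec:FB} treats the first--best, and Section \ref{sec:SB} linear contracts and the second--best. Section \ref{sec:ext} contains an extension and a comparison with the literature. Technical proofs are in the Appendix.

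\section{The model}\label{sec:model}

\subsection{The stochastic basis}

Fix $T>0$, $d\geq1$ and $0<\underline\alpha<\overline\alpha$. Let $\Omega$ be the space of continuous paths $[0,T]\to\R^d$ starting at $0$, and $B$ the canonical process. Let $\Mc$ be the weakly compact set of laws under which $B$ is a martingale with $d\langle B\rangle_t=\ha_tdt$ and $\underline\alpha I\leq\ha\leq\overline\alpha I$. By \cite{Kar}, one predictable process $\ha$ serves for all these laws, and we may take it within these bounds everywhere. We write q.s.\ for ``$\P$--a.s.\ for every $\P\in\Mc$''.

Events and random variables are universally measurable. A \emph{process} is a universally measurable map $H$ on $[0,T]\times\Omega$ which is non--anticipative, that is, $H_t(\omega)=H_t(\omega_{\cdot\wedge t})$. Under each $\P$ it agrees $dt\otimes\P$--a.e.\ with a predictable process.

As in \cite[Section 2.1]{MP}, we assume the continuum hypothesis. It is used only through Mokobodzki's \emph{medial limit} \cite{Meyer}. This is a linear functional $\med$ on bounded sequences, lying between $\liminf$ and $\limsup$. For uniformly bounded universally measurable $f_n$, the function $\med f_n$ is universally measurable and $\int\med f_n\,d\mu=\med\int f_n\,d\mu$ for every finite measure $\mu$. For sequences in $[0,\infty]$ put $\med x_n:=\sup_m\med(x_n\wedge m)$. This extension is monotone, additive, positively homogeneous and at most $\limsup x_n$, and
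\begin{equation}\label{eq:fatou}
\int\med f_n\,d\mu\leq\med\int f_n\,d\mu\quad\text{for }f_n\geq0.
\end{equation}
For real sequences put $\med x_n:=\med x_n^+-\med x_n^-$, or $0$ if a term is infinite.

\begin{Lemma}\label{lem:L2}
If $\mu$ is finite and $(f_n)$ is bounded in $L^2(\mu)$, then $\med f_n$ is a limit in $L^2(\mu)$ of convex combinations of the $f_n$. The same weights can be used for finitely many such sequences, on possibly different spaces.
\end{Lemma}
\begin{proof}
For $h\in L^2(\mu)$, truncation at level $m$ changes $\int hf_n\,d\mu$ by an amount which tends to $0$ uniformly in $n$. Hence $\int h\med f_n\,d\mu=\med\int hf_n\,d\mu$, and the Hahn--Banach theorem applies. For several sequences, work on the disjoint union of the spaces.
\end{proof}

We define stochastic integrals as Nutz does \cite{Nutz}. For a process $H$, let $I^n$ be the pathwise integral against $B$ of the Lipschitz process $n\int_{(t-1/n)^+}^tH_s\1_{\{|H_s|\leq n\}}ds$. Put $\int H\cdot dB:=\tan(\med\arctan I^n)$, or $0$ where this is undefined. This process is a modification of the It\^o integral under every $\P\in\Mc$ for which $\int_0^T|H|^2dt<\infty$ a.s. Under a fixed $\P$ we use continuous modifications. The stochastic exponential is written $\Ec$.

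Finally, fix countable algebras generating the Borel $\sigma$--field of $\Omega$ and the predictable $\sigma$--field. A random variable or process is \emph{simple} if it is constant on the cells of a finite partition from the relevant algebra, with values in a fixed countable dense set. There are countably many of them, and they are dense for convergence in measure under any finite measure. For simple, or more generally Borel, integrands the $I^n_T$ are Borel and converge in probability. Therefore the expectations built from simple controls below are Borel functions of $\P\in\Mc$.

\subsection{The contracting problem}

An \emph{effort} is a process $a$ with values in a compact metric space $\mathbf A$. It produces a drift $b_t(\omega,a_t)\in\R^d$ at a cost $k_t(\omega,a_t)\geq0$. The project pays $X$ at time $T$. The following holds throughout.

\begin{Assumption}\label{ass:main}
{\rm(i)} The ambiguity sets $\Pc_P$ and $\Pc_A$ are non--empty analytic subsets of $\Mc$.

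{\rm(ii)} The maps $b$ and $k$ are bounded, Borel and non--anticipative in $(t,\omega)$, and continuous in $a$. Each set $\{(b_t(\omega,a),y):a\in\mathbf A,\ y\geq k_t(\omega,a)\}$ is convex.

{\rm(iii)} $X$ is Borel and $\sup_{\P\in\Mc}\E^\P[e^{p|X|}]<\infty$ for every $p$.
\end{Assumption}

The coefficients may depend on $\ha_t$, since it is a functional of the path. The dynamics of \cite{MP} are $d=1$, $\mathbf A=[0,a_{\max}]$, $b=a$, $k=k(a)$ convex and $X=B_T$. Put
$$M^a:=\Ec\Big(\int\ha^{-1}b(a)\cdot dB\Big)_T,\qquad d\P^a:=M^ad\P,\qquad C^a:=\int_0^Tk_t(a_t)dt.$$
A \emph{contract} is a random variable $\xi$ with values in $[-\infty,\infty]$. It is \emph{regular} if $\sup_{\P\in\Mc}\E^\P[e^{p|\xi|}]<\infty$ for every $p$, which implies the moment condition of \cite{MP}. With risk aversions $R_P,R_A>0$, the utilities are
$$u^P(\xi,a):=\inf_{\P\in\Pc_P}\E^{\P^a}\big[-e^{-R_P(X-\xi)}\big],\qquad u^A(\xi,a):=\inf_{\Q\in\Pc_A}\E^{\Q^a}\big[-e^{-R_A(\xi-C^a)}\big].$$
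The reservation utility is $R<0$, and $R_0:=-R_A^{-1}\log|R|$.

For $\Psi=A,P$, let $\overline\Pc_\Psi$ be the set of \emph{mixtures} $\int\P\,\pi(d\P)$, where $\pi$ is a probability on $\Pc_\Psi$. Mixtures belong to $\Mc$. The expectation of a non--negative random variable under a mixture is the $\pi$--average of its expectations. Hence the two utilities do not change if $\Pc_\Psi$ is replaced by $\overline\Pc_\Psi$.

\section{The first--best: a minimax problem}\label{sec:FB}

\subsection{Value and optimal contracts}

The first--best value is
$$U^\FB:=\sup\{u^P(\xi,a):u^A(\xi,a)\geq R\}.$$
Set
$$\theta:=\frac{R_A}{R_A+R_P},\qquad\rho:=\theta R_P=(1-\theta)R_A,\qquad G^a:=M^ae^{-\rho(X-C^a)}.$$
All positive and negative moments of $G^a$ are bounded uniformly in $a$ and $\P\in\Mc$. Given $\P,\Q$, let $f_P,f_A$ be their densities with respect to $\P+\Q$. Their Hellinger measure is $d\mathsf H_{\P,\Q}:=f_P^\theta f_A^{1-\theta}d(\P+\Q)$. Define
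\begin{equation}\label{eq:v}
v:=\sup_{\P\in\overline\Pc_P,\ \Q\in\overline\Pc_A}\ \inf_a\int G^a\,d\mathsf H_{\P,\Q}.
\end{equation}
The inner problem is a drift control problem under the single law $(\P+\Q)/2$. It involves neither a contract nor ambiguity.

\begin{Theorem}\label{thm:FB}
Under Assumption \ref{ass:main}, the following hold.

{\rm(i)} We have
$$U^\FB=-|R|^{-R_P/R_A}\,v^{1/\theta}.$$
This value is attained by some pair $(\xi,a)$, and the supremum over regular contracts is the same.

{\rm(ii)} $U^\FB=0$ if and only if $\P\perp\Q$ for all $\P\in\overline\Pc_P$ and $\Q\in\overline\Pc_A$.

{\rm(iii)} Suppose that $v>0$ and that $(\P,\Q)$ attains the supremum in \eqref{eq:v}. For every optimal $(\xi,a)$, the effort $a$ attains the corresponding infimum and, $(\P+\Q)$--a.e.,
$$\xi=C^a+\frac{R_P}{R_A+R_P}(X-C^a)+\frac1{R_A+R_P}\log\frac{f_A}{f_P}+\frac1{R_A}\log\frac v{|R|}.$$
\end{Theorem}

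We need two lemmas, both proved in the Appendix.

\begin{Lemma}\label{lem:minimax}
Let $E$ be a non--empty analytic subset of a Polish space and $\Hc$ a set of functions $E\to(-\infty,\infty]$. Assume that every finite convex combination of elements of $\Hc$, and every pointwise $\limsup$ of a sequence in $\Hc$, dominates an element of $\Hc$. Let $\phi_1,\phi_2,\dots\in\Hc$ be bounded Borel functions, and let $x\in\R$. If $\inf_j\int\phi_j\,d\pi\leq x$ for every probability $\pi$ on $E$, then some $h\in\Hc$ satisfies $h\leq x$ on $E$.
\end{Lemma}

Let $c_t(\omega,\zeta)\in[0,\infty]$ be Borel, non--anticipative, and convex and lower semicontinuous in $\zeta\in\R^d$. For a process $\zeta$ put
$$L^\zeta:=\Ec\Big(\int\zeta\cdot dB\Big)\exp\Big(\int_0^\cdot c_t(\zeta_t)dt\Big).$$
We consider two situations.
\begin{itemize}
\item[(I)] $|\zeta|+c$ is bounded on $\{c<\infty\}$. Then $\Zc$ is the set of processes with $c(\zeta)<\infty$ everywhere.
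\item[(II)] $c(\zeta)=\frac{1+\lambda}2\zeta\cdot\ha\zeta+r(\zeta)$, with $\lambda>0$ and $|r(\zeta)|\leq C_0(1+|\zeta|)$. Then, for a given $N$, $\Zc=\Zc_N$ is the set of processes with $\int_0^T|\zeta|^2dt<\infty$ and $L^\zeta\leq N$ q.s.
\end{itemize}

\begin{Lemma}\label{lem:closed}
In both situations, every finite convex combination of variables $L_T^{\zeta^n}$ with $\zeta^n\in\Zc$, and every medial limit of such variables, dominates $L^\zeta_T$ q.s.\ for some $\zeta\in\Zc$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:FB}]
Write contracts as $\xi=C^a+(1-\theta)(X-C^a)+S$, and set
$$p:=G^ae^{R_PS},\quad q:=G^ae^{-R_AS},\quad\Pi:=\sup_{\P\in\Pc_P}\E^\P[p],\quad\Lambda:=\sup_{\Q\in\Pc_A}\E^\Q[q].$$
Then $u^P=-\Pi$ and $u^A=-\Lambda$.

\emph{Step 1: the upper bound.} Suppose that $\Pi,\Lambda<\infty$, and take $\P\in\overline\Pc_P$, $\Q\in\overline\Pc_A$. Then $S$ is finite $\mathsf H_{\P,\Q}$--a.e., and $G^a=p^\theta q^{1-\theta}$ where $S$ is finite. H\"older's inequality gives
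\begin{equation}\label{eq:holder}
\int G^a\,d\mathsf H_{\P,\Q}\leq\Pi^\theta\Lambda^{1-\theta},\quad\text{hence}\quad v\leq\Pi^\theta\Lambda^{1-\theta}.
\end{equation}
Participation means $\Lambda\leq|R|$, so $U^\FB\leq-|R|^{-R_P/R_A}v^{1/\theta}$.

\emph{Step 2: convexity and closedness.} Let $c_t(\zeta):=\inf\{\rho k_t(a):b_t(a)=\ha_t\zeta\}$. This map is convex by Assumption \ref{ass:main}(ii). It is Borel and lower semicontinuous because it equals $\sup_m\min_a\{\rho k_t(a)+m|b_t(a)-\ha_t\zeta|\}$. So we are in situation (I). Every effort satisfies $G^a\geq L^\zeta_Te^{-\rho X}$ with $\zeta=\ha^{-1}b(a)$. Conversely, Filippov's implicit function theorem \cite[Theorem 18.17]{AB} gives, for every $\zeta\in\Zc$, an effort with $b(a)=\ha\zeta$ and $\rho k(a)=c(\zeta)$, for which equality holds.

Take pairs $(a_n,S_n)$, with associated $(p_n,q_n)$. Let $(\bar p,\bar q,\bar G)$ be a finite convex combination, or the medial limit, of the triples $(p_n,q_n,G^{a_n})$. By Lemma \ref{lem:closed} there is an effort $a$ with $G^a\leq\bar G$ q.s. The arithmetic--geometric mean inequality gives $\theta e^{-R_Ps}p_n+(1-\theta)e^{R_As}q_n\geq G^{a_n}$ for every real $s$. Therefore, q.s.,
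\begin{equation}\label{eq:tangent}
\theta e^{-R_Ps}\bar p+(1-\theta)e^{R_As}\bar q\geq G^a\quad\text{for all }s\in\R.
\end{equation}
Define $S$ by $G^ae^{R_PS}=\bar p$. We claim that $G^ae^{-R_AS}\leq\bar q$ q.s. If $S$ is finite, take $s=S$ in \eqref{eq:tangent}. If $\bar p=\infty$, the claim is trivial. If $\bar p=0$, then \eqref{eq:tangent} forces $\bar q=\infty$. By \eqref{eq:fatou} and the additivity of $\med$, the functions
$$h_{a,S}(\P,\Q):=\theta\E^\P[p]+(1-\theta)\E^\Q[q],\qquad(\P,\Q)\in\Pc_P\times\Pc_A,$$
thus form a set $\Hc$ as in Lemma \ref{lem:minimax}.

\emph{Step 3: a fixed pair of mixtures.} Let $(\phi_j)$ enumerate the $h_{a,S}$ with $a$ and $S$ simple. Let $\pi$ be a probability on $\Pc_P\times\Pc_A$, and let $\P,\Q$ be the mixtures given by its marginals. Then
$$\int h_{a,S}\,d\pi=\int G^a\psi(S)\,d(\P+\Q),\qquad\psi(s):=\theta f_Pe^{R_Ps}+(1-\theta)f_Ae^{-R_As}.$$
With the convention $0\cdot\infty=0$, the unique minimiser of $\psi$ on $[-\infty,\infty]$ is $S^\star:=(R_A+R_P)^{-1}\log(f_A/f_P)$, and $\psi(S^\star)=f_P^\theta f_A^{1-\theta}$. At the truncations of $S^\star$ to $[-n,n]$, the values of $\psi$ are at most $\psi(0)\leq1$ and converge to $\psi(S^\star)$. Each truncation is a bounded limit in measure of simple variables. Moreover, if simple efforts $a_n$ converge to $a$ in $dt\otimes(\P+\Q)$--measure, then $G^{a_n}\to G^a$ in $L^2(\P+\Q)$. It follows that
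$$\inf_j\int\phi_j\,d\pi\leq\inf_a\int G^a\,d\mathsf H_{\P,\Q}\leq v.$$

\emph{Step 4: proof of {\rm(i)}.} Lemma \ref{lem:minimax} yields $(a,S)$ with $\theta\Pi+(1-\theta)\Lambda\leq v$. Together with \eqref{eq:holder}, this forces
\begin{equation}\label{eq:equal}
\Pi=\Lambda=v.
\end{equation}
If $v=0$, this pair is optimal. If $v>0$, add $R_A^{-1}\log(v/|R|)$ to $S$. Then $\Lambda=|R|$ and $\Pi=|R|^{-R_P/R_A}v^{1/\theta}$, which is the bound of Step 1.

Now truncate the variable $S$ of \eqref{eq:equal} to $[-n,n]$. The contract becomes regular, with $\Pi\leq v+Ce^{-R_Pn}$ and $0<\Lambda\leq v+Ce^{-R_An}$. Adding a constant to saturate the participation constraint gives the Principal $-|R|^{-R_P/R_A}\Pi\Lambda^{R_P/R_A}$. This tends to $U^\FB$.

\emph{Step 5: proof of {\rm(ii)} and {\rm(iii)}.} The measure $\mathsf H=\mathsf H_{\P,\Q}$ vanishes exactly when $\P\perp\Q$. Since $\mathsf H\leq\P+\Q$, we have
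$$\mathsf H(\Omega)^2\leq\int G^ad\mathsf H\int(G^a)^{-1}d\mathsf H\leq C\int G^ad\mathsf H,$$
with $C$ independent of $a$. This proves (ii). For (iii), take an optimal pair and subtract $R_A^{-1}\log(v/|R|)$ from $S$, so that $\Pi=v$ and $\Lambda\leq v$. Then
$$v\leq\int G^a\psi(S^\star)\,d(\P+\Q)\leq\int G^a\psi(S)\,d(\P+\Q)\leq v.$$
Hence $a$ attains the infimum and $S=S^\star$ a.e.
\end{proof}

\subsection{Application to two explicit models}

Take the dynamics of \cite{MP}. Let $a^\star$ maximise $a-k(a)$, with maximum $m$. Let $\P_\alpha\in\Mc$ be the law with constant variance rate $\alpha$, and put $\varphi(\alpha):=\exp(T(\rho^2\alpha/2-\rho m))$. We have
\begin{equation}\label{eq:G}
G^a=\Ec\Big(\int\Big(\frac a\ha-\rho\Big)dB\Big)_T\exp\Big(\frac{\rho^2}2\langle B\rangle_T-\rho\int_0^T(a_t-k(a_t))dt\Big),
\end{equation}
so that $\inf_a\E^{\P_\alpha}[G^a]=\varphi(\alpha)$. In both examples the constant in the contract is adjusted at the end, as in Step 4.

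\paragraph{The non--learning model.} Here the priors of $\Psi$ keep $\ha$ in $D_\Psi=[\underline\alpha^\Psi,\overline\alpha^\Psi]$ and include all $\P_\alpha$ with $\alpha\in D_\Psi$. If the intervals are disjoint, Theorem \ref{thm:FB}(ii) gives $U^\FB=0$. Otherwise let $\alpha^\star:=\overline\alpha^A\wedge\overline\alpha^P$. The choice $\P=\Q=\P_{\alpha^\star}$ gives $v\geq\varphi(\alpha^\star)$. For $a=a^\star$ and $S=\frac\gamma2(\langle B\rangle_T-\alpha^\star T)$, \eqref{eq:G} gives
$$\log\frac\Pi{\varphi(\alpha^\star)}=\frac T2\max_{\alpha\in D_P}(\rho^2+R_P\gamma)(\alpha-\alpha^\star),\qquad\log\frac\Lambda{\varphi(\alpha^\star)}=\frac T2\max_{\alpha\in D_A}(\rho^2-R_A\gamma)(\alpha-\alpha^\star).$$
Both maxima vanish for $\gamma=\rho^2/R_A$ if $\alpha^\star=\overline\alpha^P$, and for $\gamma=-\rho^2/R_P$ if $\alpha^\star=\overline\alpha^A$. By \eqref{eq:holder}, $v=\varphi(\alpha^\star)$, and $\gamma$ is optimal exactly when both maxima vanish. This gives the contracts in the five cases of \cite[Theorem 3.2]{MP}.

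\paragraph{Variance forecasts.} Consider the laws obtained by drawing a variance path in $[\underline\alpha,\overline\alpha]$ at random and then running the Gaussian martingale with that variance. Let $\Pc_\Psi$ consist of those with $\E[\langle B\rangle_T]=T((1-x_\Psi)\underline\alpha+x_\Psi\overline\alpha)$, where $x_\Psi\in(0,1)$. These sets are not stable under pasting, and they are disjoint if $x_A\neq x_P$. We claim that
$$v=(1-x_P)^\theta(1-x_A)^{1-\theta}\varphi(\underline\alpha)+x_P^\theta x_A^{1-\theta}\varphi(\overline\alpha),$$
and that an optimal contract is
$$\xi=\frac{R_P}{R_A+R_P}B_T+\frac{\langle B\rangle_T}{(R_A+R_P)(\overline\alpha-\underline\alpha)T}\log\frac{x_A(1-x_P)}{x_P(1-x_A)}+\text{constant}.$$
The laws $(1-x_\Psi)\P_{\underline\alpha}+x_\Psi\P_{\overline\alpha}$ show that $v$ is at least the stated number. Conversely, take $a=a^\star$, and let $S$ be the affine function of $\langle B\rangle_T$ which agrees with $S^\star$ under these two laws. By \eqref{eq:G}, the expectations of $p$ and $q$ given the variance path are exponentials of affine functions of $\langle B\rangle_T$. They lie below their chords. Hence $\Pi$ and $\Lambda$ are at most the stated number, and \eqref{eq:holder} concludes.

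\subsection{Comments}

Applied to singletons, Theorem \ref{thm:FB} gives the value $U^\FB(\P,\Q)$ for two Bayesian parties. Part (i) therefore says that
\begin{equation}\label{eq:bayes}
U^\FB=\inf_{\P\in\overline\Pc_P,\ \Q\in\overline\Pc_A}U^\FB(\P,\Q).
\end{equation}

Part (ii) shows that disjoint sets of priors need not make the problem degenerate, even within the framework of \cite{MP}. Let $\Pc_P$ contain only the Wiener measure. Let $\Pc_A$ contain only the law whose variance rate is $1$, except after $T/2$ on $\{B_{T/2}\leq0\}$, where it is $2$. The two laws agree on $\{B_{T/2}>0\}$, so $U^\FB<0$, and the second--best value is negative as well. The hypothesis $\Pc_P\cap\Pc_A=\emptyset$ of \cite[Proposition 4.2]{MP} thus has to be strengthened.

\section{Linear contracts and the second--best problem}\label{sec:SB}

\subsection{Contracts linear in the output and its quadratic variation}

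For an effort $a$ and an $\R^d$--valued process $Z$, let
$$Y^{a,Z}:=R_0+C^a+\int_0^TZ_t\cdot(dB_t-b_t(a_t)dt)+\frac{R_A}2\int_0^TZ_t\cdot d\langle B\rangle_tZ_t.$$
From now on $\lambda:=R_A/R_P$ and $g:=e^{-R_PX}$. Put $\zeta:=\ha^{-1}b(a)+R_PZ$. Under any law in $\Mc$ for which $\int_0^T|Z|^2dt<\infty$ a.s., taking logarithms shows that
\begin{align}
M^ae^{-R_A(Y^{a,Z}-C^a)}&=|R|\,\Ec\Big(\int(\ha^{-1}b(a)-R_AZ)\cdot dB\Big)_T,\label{eq:agent}\\
M^ae^{R_P(Y^{a,Z}-R_0)}&=\Ec\Big(\int\zeta\cdot dB\Big)_T\exp\int_0^T\Big(R_Pk(a)+\frac{1+\lambda}2R_P^2\,Z\cdot\ha Z\Big)dt.\label{eq:princ}
\end{align}
The last integrand can be written as $\frac{1+\lambda}2\zeta\cdot\ha\zeta+r(a,\zeta)$, with
\begin{equation}\label{eq:r}
r(a,\zeta):=R_Pk(a)+\frac{1+\lambda}2b(a)\cdot\ha^{-1}b(a)-(1+\lambda)b(a)\cdot\zeta.
\end{equation}
By \eqref{eq:agent}, the pair $(Y^{a,Z},a)$ satisfies the participation constraint under every such law. The Principal can also fine the Agent, at no cost, on an event which he considers impossible. The next result, proved in the Appendix, optimises the control and this event together. We write $\P_\Q$ for the part of $\P$ which is absolutely continuous with respect to $\Q$.

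\begin{Proposition}\label{prop:lin}
Let $c$ be as in situation {\rm(II)}. Assume that $y\mapsto y\,r(\eta/y)$ is $C_0$--Lipschitz on $(0,\infty)$ for every $(t,\omega,\eta)$. Put
$$w:=\sup_{\P\in\overline\Pc_P,\ \Q\in\overline\Pc_A}\ \inf_{\zeta\ {\rm bounded}}\int L^\zeta_T\,g\,d\P_\Q.$$
{\rm(i)} The infimum is unchanged if $\zeta$ ranges over all processes with $\int_0^T|\zeta|^2dt<\infty$, $\Q$--a.s.

{\rm(ii)} For each $\eps>0$ there are a process $\zeta$, and an event $\Xi$ of full measure under every law in $\Pc_A$, such that
$$\sup_{\P\in\Pc_P}\E^\P[L^\zeta_T\,g\,\1_\Xi]\leq w+\eps.$$
Moreover $\log L^\zeta$ is q.s.\ bounded by a constant, and $\int\zeta\cdot dB$ is a {\rm BMO} martingale under every $\P\in\Mc$.
\end{Proposition}

\subsection{The Principal's problem under moral hazard}

\begin{Assumption}\label{ass:SB}
We have $d=1$, $\mathbf A=[0,a_{\max}]$ and $b=a$. The cost $k=k(a)$ is $C^1$, and $k'$ is convex and strictly increasing with $k'(0)=0$.
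\end{Assumption}

This includes the quadratic cost of \cite[Theorem 4.1]{MP}. Let $a^\star(z)$ be the maximiser of $az-k(a)$, and put $Y^Z:=Y^{a^\star(Z),Z}$. Let $\mathcal C^\SB$ be the set of pairs $(\xi,a)$ such that $u^A(\xi,a)=\sup_{a'}u^A(\xi,a')\geq R$ and, for some process $Z$,
\begin{equation}\label{eq:class}
a=a^\star(Z),\qquad\text{and}\qquad\int_0^TZ_t^2dt<\infty,\quad\xi\geq Y^Z,\quad\Q\text{--a.s. for all }\Q\in\Pc_A.
\end{equation}
We study $U^\SB:=\sup_{\mathcal C^\SB}u^P$.

This is the formulation of \cite[Sections 4.2 and 4.3]{MP}. In the framework of that paper, a second--order BSDE represents each acceptable contract as $Y^Z+(Y_0-R_0)+K_T$ under the Agent's priors, with $Y_0\geq R_0$ and $K_T\geq0$, and the Agent is taken to respond with $a^\star(Z)$. Nothing is required of $\Pc_P$ in this step. Our proof uses only \eqref{eq:class}.

\begin{Theorem}\label{thm:SB}
Under Assumptions \ref{ass:main} and \ref{ass:SB},
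$$U^\SB=-\sup_{\P\in\overline\Pc_P,\ \Q\in\overline\Pc_A}\ \inf_{Z\ {\rm bounded}}\int M^{a^\star(Z)}e^{-R_P(X-Y^Z)}\,d\P_\Q.$$
This value is approached by regular contracts $Y^Z-n\1_{\Xi^c}$, where $\Xi$ has full measure and $a^\star(Z)$ is optimal for the Agent under each of his priors. Finally, $U^\SB=0$ if and only if $U^\FB=0$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the incentive constraint preserves convexity.} The map $z\mapsto\zeta=a^\star(z)/\ha+R_Pz$ is an increasing bijection of $\R$, and $\zeta-R_Pz$ is bounded. Both terms of the sum are non--decreasing in $z$, so $z$ and $a^\star(z)$ are Lipschitz functions of $\zeta$, uniformly in $\ha$. Define
$$c(\zeta):=R_Pk(a^\star(z))+\frac{1+\lambda}2R_P^2\,\ha z^2.$$
Then the right side of \eqref{eq:princ} is $L^\zeta_T$ when $a=a^\star(Z)$. The function $a^\star$ vanishes on $(-\infty,0]$, and it is concave and non--decreasing on $[0,\infty)$. Outside a countable set, $(k\circ a^\star)'(z)=z\,(a^\star)'(z)$, and therefore
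$$c'(\zeta)=R_P\ha z\Big(1+\frac{R_A\ha}{(a^\star)'(z)+R_P\ha}\Big).$$
This is non--decreasing in $z$. Since $c$ is locally Lipschitz, it is convex.

By \eqref{eq:r}, $r(\zeta)=r(a^\star(z),\zeta)$ is affine with bounded coefficients on each side of the interval $[0,a_{\max}/\underline\alpha+R_Pk'(a_{\max})]$, and it is uniformly Lipschitz on this interval. So $r$ has linear growth, and $r(\zeta)-\zeta r'(\zeta)$ is essentially bounded. The latter is the derivative of $y\mapsto y\,r(\eta/y)$, evaluated at $\zeta=\eta/y$. Hence Proposition \ref{prop:lin} applies, and the formula to be proved reads $U^\SB=-e^{R_PR_0}w$.

\emph{Step 2: the upper bound.} Let $(\xi,a)\in\mathcal C^\SB$, $\P\in\overline\Pc_P$ and $\Q\in\overline\Pc_A$. The conditions \eqref{eq:class} hold $\Q$--a.s., so
$$-u^P(\xi,a)\geq\E^\P[M^ae^{R_P\xi}g]\geq e^{R_PR_0}\int L_T^\zeta g\,d\P_\Q.$$
By Proposition \ref{prop:lin}(i), $U^\SB\leq-e^{R_PR_0}w$.

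\emph{Step 3: the lower bound.} Take $\zeta$ and $\Xi$ from Proposition \ref{prop:lin}(ii), and the corresponding $Z$. Put $a:=a^\star(Z)$ and $\xi:=Y^Z-n\1_{\Xi^c}$. This contract is regular, because $R_P(Y^Z-R_0)=\log L^\zeta_T-\log M^a$.

For any effort $a'$, the integral $\int(a'/\ha-R_AZ)dB$ is BMO, so its stochastic exponential is a martingale \cite[Theorem 2.3]{Kaz}. By \eqref{eq:agent}, the pair $(Y^{a',Z},a')$ gives the Agent exactly $R$ under each of his priors. The definition of $a^\star$ gives $Y^Z\leq Y^{a',Z}$, with equality for $a'=a$. Hence $a$ is optimal under each prior, and $(\xi,a)\in\mathcal C^\SB$. Since $L^\zeta$ is bounded,
\begin{equation}\label{eq:fine}
-u^P(\xi,a)\leq e^{R_PR_0}\big(w+\eps+Ce^{-R_Pn}\big),
\end{equation}
with $C$ independent of $n$. Let $n\to\infty$ and then $\eps\to0$.

If $U^\FB=0$, then every $\P_\Q$ vanishes by Theorem \ref{thm:FB}(ii), so $U^\SB=0$. The converse follows from $U^\SB\leq U^\FB\leq0$.
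\end{proof}

\subsection{Application to the learning model}

We return to the first--best and drop Assumption \ref{ass:SB}. For $\Psi=A,P$, let $\mathbf D_\Psi(t,\omega)$ be a set of covariance matrices, non--anticipative and with Borel graph. Put
$$\Xi_\Psi:=\{\omega:\ha_t(\omega)\in\mathbf D_\Psi(t,\omega)\text{ for a.e. }t\},\qquad\Pc_\Psi:=\{\P\in\Mc:\P(\Xi_\Psi)=1\}.$$
This is the learning model of \cite[Example 2.1]{MP}, with all martingale laws allowed. Write $\mathbf D:=\mathbf D_A\cap\mathbf D_P$ and $\omega\otimes_t\omega':=\omega_{\cdot\wedge t}+\omega'_{\cdot\vee t}-\omega'_t$.

\begin{Assumption}\label{ass:learn}
For every $(t,\omega)$ there is $\nu\in\Mc$ such that $\ha_s(\omega')\in\mathbf D(s,\omega\otimes_t\omega')$ for $ds\otimes\nu$--a.e.\ $(s,\omega')\in(t,T]\times\Omega$.
\end{Assumption}

In words, the parties share a continuation law after every history. By weak existence for SDEs, this holds if $\mathbf D$ has a continuous selection with values between $\underline\alpha I$ and $\overline\alpha I$.

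\begin{Theorem}\label{thm:learn}
In the learning model, under Assumptions \ref{ass:main} and \ref{ass:learn},
$$U^\FB=\inf_{\P\in\Pc_A\cap\Pc_P}U^\FB(\P,\P).$$
This value is approached by regular contracts of the form
$$\xi=R_0+\int_0^TZ_t\cdot dB_t+\frac{R_A}2\int_0^TZ_t\cdot d\langle B\rangle_tZ_t+\int_0^T\delta_tdt,$$
where $Z$ and $\delta$ are processes, which may in particular depend on $\ha$.
\end{Theorem}

\begin{proof}
\emph{Step 1: common priors.} We first show that
\begin{equation}\label{eq:paste}
\text{for every $\mu\in\Mc$, the restriction of $\mu$ to $\Xi_A\cap\Xi_P$ is at most some $\mu'\in\Pc_A\cap\Pc_P$.}
\end{equation}
Let $\tau:=T\wedge\inf\{t:\int_0^t\1_{\{\ha_s\notin\mathbf D(s,\cdot)\}}ds>0\}$. This is a stopping time of the right--continuous filtration, and $\{\tau=T\}=\Xi_A\cap\Xi_P$. The triples $(t,\omega,\nu)$ of Assumption \ref{ass:learn} form a Borel set. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} gives a universally measurable selection $\nu_{t,\omega}$. Draw $\omega$ from $\mu$, then $\omega'$ from $\nu_{\tau,\omega_{\cdot\wedge\tau}}$, and let $\mu'$ be the law of $\omega\otimes_\tau\omega'$. This path is a stopped martingale continued by a conditional martingale, and its covariance rate lies in $\mathbf D$ both before and after $\tau$. It equals $\omega$ on $\{\tau=T\}$. This proves \eqref{eq:paste}.

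For $\P\in\overline\Pc_P$ and $\Q\in\overline\Pc_A$, the measures $\mathsf H_{\P,\Q}\leq\theta\P+(1-\theta)\Q$ and $\P_\Q\leq\P$ are carried by $\Xi_A\cap\Xi_P$. By \eqref{eq:paste}, the suprema defining $v$ and $w$ can be restricted to $\P=\Q\in\Pc_A\cap\Pc_P$. The formula for $U^\FB$ follows from Theorem \ref{thm:FB}.

\emph{Step 2: the value of linear contracts.} Let
$$c(\zeta):=\min_{a\in\mathbf A}\Big\{R_Pk(a)+\frac{1+\lambda}2\big(\zeta-\ha^{-1}b(a)\big)\cdot\ha\big(\zeta-\ha^{-1}b(a)\big)\Big\}.$$
This map is convex by Assumption \ref{ass:main}(ii). Here $r(\zeta)=\min_ar(a,\zeta)$, so $y\,r(\eta/y)$ is a minimum of affine functions of $y$ with bounded slopes. Thus Proposition \ref{prop:lin} applies. We claim that $w\leq v^{1/\theta}$.

Let $a$ be the effort in \eqref{eq:equal}. By \eqref{eq:holder}, $\E^{\P'}[G^a]\leq v$ for all $\P'\in\Pc_A\cap\Pc_P$. Fix $\P$ in this set. Every local martingale measure equivalent to $\P$ is in it too. The superhedging theorem \cite{EKQ,Kra} states that a non--negative claim whose expectation is at most $v$ under all these measures is dominated by the terminal value of a non--negative process $v+\int H\cdot dB$. As $G^a>0$, this local martingale never vanishes. So $G^a\leq vD$, $\P$--a.s., with $D=\Ec(\int\eta\cdot dB)_T$ for a predictable $\eta$ which is $\P$--a.s.\ square integrable.

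Take $Z:=(\ha^{-1}b(a)-\eta)/R_A$ and $\zeta:=\ha^{-1}b(a)+R_PZ$. By \eqref{eq:princ} and then \eqref{eq:agent},
$$L_T^\zeta g\leq M^ae^{R_P(Y^{a,Z}-R_0)}g=(G^a)^{1/\theta}D^{1-1/\theta}\leq v^{1/\theta}D,\quad\P\text{--a.s.}$$
Since $\E^\P[D]\leq1$, the claim follows from Proposition \ref{prop:lin}(i) and Step 1.

\emph{Step 3: the contract.} Now take $\zeta$ and $\Xi$ from Proposition \ref{prop:lin}(ii). By \eqref{eq:paste},
$$\sup_{\P\in\Pc_P}\E^\P[L^\zeta_Tg\1_{\Xi_A}]\leq\sup_{\P\in\Pc_A\cap\Pc_P}\E^\P[L^\zeta_Tg\1_\Xi]\leq w+\eps.$$
Choose an effort $a$ attaining the minimum in $c(\zeta)$, by \cite[Theorem 18.19]{AB}. Put $Z:=(\zeta-\ha^{-1}b(a))/R_P$ and $\xi:=Y^{a,Z}-n\1_{\Xi_A^c}$. The Agent participates by \eqref{eq:agent}. As in the previous proof, $\xi$ is regular and \eqref{eq:fine} holds. Since $e^{R_PR_0}w\leq|R|^{-R_P/R_A}v^{1/\theta}=-U^\FB$, these contracts approach the value.

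Finally, let $\tau_A$ be defined like $\tau$ with $\mathbf D_A$ in place of $\mathbf D$. The fine is the time integral of the process equal to $n/(T-\tau_A)$ after $\tau_A$ and to $0$ before. So $\xi$ has the stated form.
\end{proof}

\section{An extension and comparison with the literature}\label{sec:ext}

\subsection{General utility functions}

Let $\Uc_P,\Uc_A:\R\to(-\infty,0)$ be concave increasing bijections, extended by continuity to $\pm\infty$. Replace the two exponential criteria by $\Uc_P(X-\xi)$ and $\Uc_A(\xi)-C^a$, and let $\sup\emptyset=-\infty$.

\begin{Theorem}\label{thm:util}
Let Assumption \ref{ass:main} hold, and suppose that $\sup_{\P\in\Mc}\E^\P[\Uc_P(X-n)^2]<\infty$ for every $n$. Then \eqref{eq:bayes} holds for these criteria, and $U^\FB$ is attained when it is finite.
\end{Theorem}

\begin{proof}
Let $u$ be the right side of \eqref{eq:bayes}. Clearly $U^\FB\leq u$, so assume $u>-\infty$. Let $E$ be the disjoint union of $\Pc_P$ and $\Pc_A$. For each $(\xi,a)$ define $h$ as $u-\E^{\P^a}[\Uc_P(X-\xi)]$ on the first part and as $R-\E^{\Q^a}[\Uc_A(\xi)-C^a]$ on the second. We need a pair with $h\leq0$, and we check the hypotheses of Lemma \ref{lem:minimax}.

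A probability $\pi$ on $E$ determines mixtures $\P$ and $\Q$, one of them being arbitrary if its part has no mass. An $\eps$--optimal pair for $U^\FB(\P,\Q)$ has $\int h\,d\pi\leq\eps$. We may truncate $\xi$ by dominated convergence, since truncation increases the two absolute utilities by at most $|\Uc_P(X)|$ and $|\Uc_A(0)|$. We then approximate by simple pairs, as in Step 3 of the proof of Theorem \ref{thm:FB}. This gives $\inf_j\int\phi_j\,d\pi\leq0$.

Next take pairs $(\xi_n,a_n)$. Let a bar denote a finite convex combination or the medial limit. Put $\kappa(\zeta):=\inf\{k(a):b(a)=\ha\zeta\}$, and let $c$ be $0$ on $\{\kappa<\infty\}$ and $\infty$ elsewhere. With $\zeta^n:=\ha^{-1}b(a_n)$ and $J^n:=L^{\zeta^n}k(a_n)$, we have $\E^{\Q^{a_n}}[C^{a_n}]=\E^\Q[\int_0^TJ^n_tdt]$.

Run the proof of Lemma \ref{lem:closed}, adding $(J^n)$ to the sequences to which Lemma \ref{lem:L2} is applied. For a convex combination we now have $L^{\bar\zeta}=\bar L$, and $\bar L\kappa(\bar\zeta)\leq\bar J$ by convexity of $\kappa$. For the medial limit, that proof gives $\bar\zeta^n\to\zeta$ and $L^{\bar\zeta^n}\to L^\zeta$ a.e., so $L^\zeta\kappa(\zeta)\leq\bar J$ by lower semicontinuity. In both cases Filippov's theorem yields an effort $a$ with $M^a\leq\bar M$ q.s.\ and $\E^{\Q^a}[C^a]\leq\E^\Q[\int_0^T\bar J_tdt]$ for all $\Q\in\Mc$.

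Let $p_n:=-M^{a_n}\Uc_P(X-\xi_n)$ and $q_n:=-M^{a_n}\Uc_A(\xi_n)$. Let $x_s,y_s>0$ be supergradients of $\Uc_P$ at $X-s$ and of $\Uc_A$ at $s$. Concavity gives, in place of \eqref{eq:tangent},
$$\frac{\bar p}{x_s}+\frac{\bar q}{y_s}\geq-M^a\Big(\frac{\Uc_P(X-s)}{x_s}+\frac{\Uc_A(s)}{y_s}\Big),\qquad s\in\R.$$
Define $\xi$ by $-M^a\Uc_P(X-\xi)=\bar p$. The three cases following \eqref{eq:tangent} give $-M^a\Uc_A(\xi)\leq\bar q$. By \eqref{eq:fatou}, Lemma \ref{lem:minimax} applies.
\end{proof}

\subsection{Comparison with earlier work}

Theorem \ref{thm:FB} replaces the constant intervals of \cite[Theorem 3.2]{MP} by arbitrary analytic subsets of $\Mc$, and it allows path--dependent dynamics. Theorem \ref{thm:SB} needs none of the Assumptions (M), (PPD), (A) and (C) of \cite[Corollary 4.1]{MP}. It does need a lower bound on the volatility and more convexity of the cost. It does not cover the general second--best utilities of \cite{VUCA}, the ambiguous drift of \cite{Sung,VUCA}, or best responses other than $a^\star(Z)$. The appearance of the intersection in Theorem \ref{thm:learn} has a precedent in the inf--convolution of $G$--expectations by Bai and Buckdahn \cite{BB}.

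Bartl, Cheridito and Kupper \cite{BCK} use medial limits and capacitability to dispense with time consistency for a single investor in discrete time, with a convex set of priors satisfying closedness and moment conditions. Least favourable pairs come from robust testing \cite{HS}. For Borel tests and general hypotheses, duality requires finitely additive measures \cite{LRR}. We do not claim that our general formulas hold for Borel contracts.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
We follow the proof of Choquet's capacitability theorem. The graph of $(\phi_j)_j$ is an analytic subset of $E\times\R^\N$, hence a continuous image of $\N^\N$. So there is a continuous surjection $\sigma:\N^\N\to E$ such that every $\phi_j\circ\sigma$ is continuous.

Fix $x'>x$. Call $F\subset\N^\N$ \emph{small} if $h\circ\sigma\leq x'$ on $F$ for some $h\in\Hc$. By the hypothesis on $\limsup$, an increasing union of a sequence of small sets is small. Suppose that $\N^\N$ is not small. We can then choose integers $m_1,m_2,\dots$ successively so that no set $F_n:=\{y:y_i\leq m_i\text{ for }i\leq n\}$ is small.

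The set $K:=\bigcap_nF_n$ is compact. Some finite convex combination $\phi$ of the $\phi_j$ satisfies $\phi\circ\sigma<x'$ on $K$. Otherwise, separating their convex hull from the open convex set $\{f<x'\}$ in $C(K)$ would give a probability on $K$ under which every $\phi_j\circ\sigma$ has mean at least $x'$. Its image under $\sigma$ would contradict the hypothesis.

The open set $\{\phi\circ\sigma<x'\}$ contains some $F_n$, because every sequence with $y^n\in F_n$ has a subsequence converging to a point of $K$. Since $\phi$ dominates an element of $\Hc$, this $F_n$ is small, a contradiction. Thus $\N^\N$ is small. Let $x'\downarrow x$ and use the hypothesis on $\limsup$ once more.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
\emph{Convex combinations.} Let $\bar L=\sum_is_iL^{\zeta^i}$ be a convex combination. Put $w_i:=s_iL^{\zeta^i}/\bar L$ and $\bar\zeta:=\sum_iw_i\zeta^i$. Then
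$$d\bar L=\bar L\Big(\bar\zeta\cdot dB+\sum_iw_ic(\zeta^i)\,dt\Big),\qquad\sum_iw_ic(\zeta^i)\geq c(\bar\zeta).$$
Hence $L^{\bar\zeta}\leq\bar L$ and $\bar\zeta\in\Zc$.

\emph{Estimates.} For all $\zeta\in\Zc$ and $\P\in\Mc$, writing $L=L^\zeta$,
\begin{equation}\label{eq:est}
\E^\P\Big[\sup_tL_t^2+\int_0^T(1+L_t^2)|\zeta_t|^2dt+\sup_t(\log L_t)^-\Big]\leq C.
\end{equation}
In (I) this holds because the coefficients are bounded. In (II), for $s\leq t$,
\begin{equation}\label{eq:coerc}
\log L_t-\log L_s\geq\int_s^t\zeta\cdot dB+\frac{\lambda\underline\alpha}4\int_s^t|\zeta_u|^2du-C.
\end{equation}
Since $L\leq N$, localisation bounds $\E^\P[\int_0^T|\zeta|^2dt]$. Then \eqref{eq:coerc} and Doob's inequality bound the last term of \eqref{eq:est}.

\emph{Medial limits.} Given $\zeta^n\in\Zc$, put $\ell:=\med L^{\zeta^n}$ and $\beta:=\med(L^{\zeta^n}\zeta^n)$. Let $\zeta:=\beta/\ell$ where $0<\ell<\infty$ and $c(\beta/\ell)<\infty$, and $\zeta:=\zeta^1$ elsewhere. These processes do not depend on a measure.

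Fix $\P\in\Mc$. By Lemma \ref{lem:L2} and \eqref{eq:est}, there are convex combinations $\bar L^n$, with $\bar\zeta^n\in\Zc$ as above, such that
$$\bar L^n\to\ell\ \text{ and }\ \bar L^n\bar\zeta^n\to\beta\ \text{ in }L^2(dt\otimes\P),\qquad\bar L^n_T\to\ell_T\ \text{ in }L^2(\P).$$
We may assume that these limits also hold a.e. Since $\bar L^n\geq L^{\bar\zeta^n}$, \eqref{eq:est} shows that $\sup_t1/\bar L^n_t$ is bounded in probability and, by Fatou's lemma, that $\ell>0$ a.e. So $\bar\zeta^n\to\beta/\ell$ a.e. We have $c(\beta/\ell)<\infty$ a.e., by lower semicontinuity in (I) and trivially in (II). Thus $\zeta=\beta/\ell$ a.e., and $\zeta\in L^2(dt\otimes\P)$ by Fatou's lemma. Now
$$\bar L^n(\bar\zeta^n-\zeta)=(\bar L^n\bar\zeta^n-\beta)+\zeta(\ell-\bar L^n)\longrightarrow0\quad\text{in }L^2(dt\otimes\P).$$
For the last term we used the boundedness of $\zeta$ in (I) and dominated convergence in (II). Hence $\int_0^T|\bar\zeta^n-\zeta|^2dt\to0$ in probability. Along a subsequence, $\Ec(\int\bar\zeta^n\cdot dB)\to\Ec(\int\zeta\cdot dB)$ uniformly on $[0,T]$, a.s. Since $c$ is non--negative and lower semicontinuous, Fatou's lemma gives $L^\zeta_t\leq\liminf_nL_t^{\bar\zeta^n}$ for all $t$. Therefore $L^\zeta_T\leq\ell_T$, and $L^\zeta\leq N$ in (II). As $\P$ was arbitrary, the proof is complete.
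\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
\emph{Step 1: a pathwise truncation.} Fix $\delta\in(0,1)$, and put $\chi:=(1+\delta)^{1/\lambda}$ and $N:=\delta^{-1/\lambda}e^{C_0T}$. We claim that for every bounded process $\zeta$ there is a process $\zeta'$ with
\begin{equation}\label{eq:trunc}
|\zeta'|\leq|\zeta|\qquad\text{and}\qquad L^{\zeta'}\leq\chi\,(L^\zeta\wedge N)\quad\text{q.s.}
\end{equation}
By It\^o's formula, $\Theta:=(L^\zeta)^{-\lambda}$ satisfies $d\Theta=-\lambda\Theta(\zeta\cdot dB+r(\zeta)dt)$. Put $\Theta'_t:=\Theta_t+\delta e^{-\lambda C_0t}$ and $\zeta':=\zeta\Theta/\Theta'$. Then
$$d\Theta'=-\lambda\Theta'\zeta'\cdot dB-\lambda\big(\Theta r(\zeta)+C_0(\Theta'-\Theta)\big)dt.$$
The Lipschitz hypothesis, with $\eta=\Theta\zeta$, gives $\Theta r(\zeta)+C_0(\Theta'-\Theta)\geq\Theta'r(\zeta')$. Hence $\Theta'\leq(1+\delta)(L^{\zeta'})^{-\lambda}$. Since $\Theta'\geq\max(\Theta,\delta e^{-\lambda C_0T})$, this proves \eqref{eq:trunc}.

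\emph{Step 2: proof of {\rm(i)}.} Let $\int_0^T|\zeta|^2dt<\infty$, $\Q$--a.s. Choose simple $\zeta^j$ with $\int_0^T|\zeta^j-\zeta|^2dt\to0$ in $\Q$--probability. Since $c$ is convex with quadratic growth, $|c(x)-c(y)|\leq C(1+|x|+|y|)|x-y|$. So $L_T^{\zeta^j}\to L^\zeta_T$ in $\Q$--probability, and by dominated convergence
\begin{equation}\label{eq:dense}
\lim_j\int(L_T^{\zeta^j}\wedge N)g\,d\P_\Q\leq\int L^\zeta_Tg\,d\P_\Q.
\end{equation}
Apply \eqref{eq:trunc} to each $\zeta^j$, and let $\delta\to0$.

\emph{Step 3: the minimax argument.} Let $\mathcal K$ be the set of pairs $(p,q)$ of $[0,\infty]$--valued random variables such that $p+q\geq L^\zeta_Tg$ q.s.\ for some $\zeta\in\Zc_{\chi N}$. By Lemma \ref{lem:closed}, $\mathcal K$ is convex and stable under medial limits. Fix an integer $m\geq1$. By \eqref{eq:fatou}, the functions
$$(\P,\Q)\mapsto\E^\P[p]+m\E^\Q[q],\qquad(p,q)\in\mathcal K,$$
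on $\Pc_P\times\Pc_A$ form a set $\Hc$ as in Lemma \ref{lem:minimax}.

For the $\phi_j$ we use the pairs $(F\1_\Gamma,F\1_{\Gamma^c})$, where $F=\chi(L_T^\zeta\wedge N)g$, the process $\zeta$ is simple, and $\Gamma$ lies in the countable algebra. They belong to $\mathcal K$ by \eqref{eq:trunc}. Given mixtures $\P$ and $\Q$, let $\Gamma$ approach $\{f_A>0\}$ in $(\P+\Q)$--measure. Then $\E^\P[F\1_\Gamma]+m\E^\Q[F\1_{\Gamma^c}]\to\int F\,d\P_\Q$. By \eqref{eq:dense}, the hypothesis of Lemma \ref{lem:minimax} holds with $x=\chi w$. This number is finite, as the choice $\zeta=0$ shows.

We obtain $(p_m,q_m)\in\mathcal K$ with $\E^\P[p_m]\leq\chi w$ on $\Pc_P$ and $\E^\Q[q_m]\leq\chi w/m$ on $\Pc_A$. Their medial limit $(p,q)$ lies in $\mathcal K$, with some $\zeta\in\Zc_{\chi N}$. By \eqref{eq:fatou}, the event $\Xi:=\{q=0\}$ has full measure under every law in $\Pc_A$, and
$$\sup_{\P\in\Pc_P}\E^\P[L^\zeta_Tg\1_\Xi]\leq\sup_{\P\in\Pc_P}\E^\P[p]\leq\chi w.$$

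\emph{Step 4: proof of {\rm(ii)}.} Let $\tilde\zeta_t:=\zeta_t$ if $L^\zeta_s\geq\delta$ for all rational $s<t$, and $\tilde\zeta_t:=0$ otherwise. Since $0\leq c(0)\leq C_0$, we have $\delta\leq L^{\tilde\zeta}\leq L^\zeta+\delta e^{C_0T}$ q.s. So $\log L^{\tilde\zeta}$ is bounded, and
$$\sup_{\P\in\Pc_P}\E^\P[L^{\tilde\zeta}_Tg\1_\Xi]\leq\chi w+\delta e^{C_0T}\sup_{\P\in\Mc}\E^\P[g].$$
The right side is at most $w+\eps$ for small $\delta$. Finally, \eqref{eq:coerc} and localisation bound $\E^\P[\int_\tau^T|\tilde\zeta|^2dt\,|\,\mathcal F_\tau]$ by a constant, for all stopping times $\tau$ of the augmented filtration. This is the BMO property.
\end{proof}

\end{document}
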